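\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the Manifold Constraint Output Feedback Theorem for Input-Constrained Uncertain Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the output feedback theorem of Mu, Hua, Li, Chen, and Wei for fully actuated manifold constraint control. The plant is input-to-state practically stable, the input limits are bounded, the initial error satisfies the constraint, and the flexibility and differentiator parameters are small. Then all signals are bounded, the error stays in the flexible constraint set, and this set is the original one whenever the actuator is unsaturated. The proof consists of one scalar equation, a few algebraic inequalities, and one linear filter estimate. It covers all three constraint types and singular manifolds at once. We also obtain an actuator size that guarantees the original constraint, provided the manifold feedback functions are onto and either the manifold is locally Lipschitz or the gain is large. A second-order example shows that this last proviso cannot be dropped. It also refutes, for singular manifolds, the unconstrained theorem on which the original proof rests.
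\end{abstract}

\section{Introduction}

\subsection{Motivation}
Fully actuated manifold constraint control \cite{mu} keeps the tracking error of an unknown system near a nonlinear manifold. Its main result, \cite[Theorem 3]{mu}, concerns output feedback with unknown input limits. A proof has to deal with three matters.

\subsubsection{Constraint invariance}
In funnel control \cite{irs} and prescribed performance control \cite{btr,dbr}, one differentiates a normalized error and shows that the control dominates near the boundary. In \cite{mu} this is done for three types of constraint, with a further travel-time argument for manifolds of infinite slope. The outcome is a theorem without input limits, \cite[Theorem 1]{mu}, from which the other results are derived.

\subsubsection{Input constraints}
Under saturation, one can keep the constraint and impose a feasibility condition on the actuator \cite{hir}, or one can widen the constraint by a differential equation \cite{berger24,berger25,tb24}. Input-to-state stability is assumed for this purpose in \cite{tb24}. The design of \cite{mu} makes the same kind of assumption, but its widening is a static function of the error. It can therefore be analyzed by algebra.

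\subsubsection{State acquisition}
Saturating the control to protect the plant from observer peaking is due to Esfandiari and Khalil \cite{ek}; see also \cite{kp}. High-gain observers are combined with performance constraints in \cite{btr,dbr,ck}, and a dynamic-gain observer is used in \cite{tb26}. The usual route is to prove a state feedback theorem and then recover it with a fast observer. In \cite{mu} the recovery step uses a Lipschitz constant of the controller, which need not exist for a singular manifold.

\subsection{Contributions}
The controller is that of \cite{mu}, and no result of that paper is used. The contributions are as follows.
\begin{enumerate}[1)]
\item Theorems 2 and 3 of \cite{mu} are proved together (Theorem \ref{thm:main}), under the assumptions of that paper as made explicit in Remarks \ref{rem:ass} and \ref{rem:init}. Given the description of the controller, the whole proof is Appendices \ref{app:lem} and \ref{app:main}.
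\begin{itemize}
\item \textbf{No separate cases:} The three constraint variables are the root of one monotone equation, and this root is never differentiated.
\item \textbf{No invariance argument:} The flexible boundary stays a fixed margin beyond the estimated error. It is enough that the estimation error be below this margin.
\item \textbf{No recovery step:} The saturated plant is bounded whatever the controller does, so the differentiator is a linear filter with a bounded input.
\end{itemize}
\item Suppose that the manifold feedback functions are onto, and that the manifold is locally Lipschitz or the gain is large. Then the unconstrained theorem holds (Theorem \ref{thm:sf}), and a large enough actuator keeps the original constraint (Corollary \ref{cor}).
\item For a singular manifold and an arbitrary gain, both conclusions in 2) can fail (Proposition \ref{prop}). Thus \cite[Theorem 1]{mu} is false as stated, and a proof of the main theorem has to avoid it.
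\end{enumerate}
The scaling of the differentiator error is the standard one \cite{ek,kp}. The fixed-level argument used for 2) comes from funnel control \cite{hir,berger25}. Describing a monotone graph along a transversal direction is in the spirit of Minty's parametrization \cite{minty}.

\section{Problem Formulation}

\subsection{Notation}
We write $\R^+=[0,\infty)$ and $\lceil z\rfloor^\nu=|z|^\nu\sign z$. A function of the state and time is \emph{bounded on bounded sets} if it is bounded on $K\times\R^+$ for each bounded $K$.

Solutions are absolutely continuous. We use Carath\'eodory's theorem \cite[Section I.5]{hale} in the following form. Let a vector field on a relatively open subset of $\R^+\times\R^N$ be measurable in time, continuous in the state, and locally bounded. Then maximal solutions exist, and the graph of one with a finite end time lies in no compact subset of the domain. Uniqueness is not needed, since our results hold for every maximal solution.

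\subsection{System}
For $n\ge2$, consider
\begin{equation}\label{eq:plant}
\dot x_i=g_i(\bar x_i,t)x_{i+1}+f_i(\bar x_i,t)\quad(1\le i\le n),\qquad x_{n+1}:=u,\qquad y=x_1,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_n$. The initial state is arbitrary and fixed.

\begin{assumption}\label{a:ref}
The reference $y_d$ is $C^n$, and $y_d,\dot y_d,\dots,y_d^{(n)}$ are bounded.
\end{assumption}

\begin{assumption}\label{a:fg}
The functions $f_i,g_i$ and their partial derivatives up to order $n-i$ are continuous and bounded on bounded sets. Moreover, $G:=g_1\cdots g_n>\underline G$ for a constant $\underline G>0$.
\end{assumption}

\begin{assumption}\label{a:sat}
The input $u$ is the command $v$ clipped to $[\underline u(t),\bar u(t)]$. The unknown limits are measurable, and $-U\le\underline u<0<\bar u\le U$ for a constant $U$. For such inputs the plant is input-to-state stable or input-to-state practically stable.
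\end{assumption}

\begin{remark}\label{rem:ass}
These are Assumptions 4--7 of \cite{mu}. We have made explicit that the limits are measurable and bounded; \cite[Appendix C]{mu} likewise chooses its flexibility parameter from their worst case over time. Stability is used only through one consequence: there is $R$ such that $\|x(t)\|\le R$ along every solution whose input respects the limits.
\end{remark}

\noindent\emph{\textbf{Objective:}} Show that the controller below keeps the error in the flexible constraint set at all times, and in the original set when the actuator capability is sufficient.

\section{Algorithm Architecture}\label{sec:alg}
We restate the design of \cite{mu} in a form common to the three constraint types.

\subsection{Fully Actuated Error System}\label{sec:err}
Put $z_i=(y-y_d)^{(i-1)}$ and $Z=(z_1,\dots,z_n)$. Repeated differentiation of \eqref{eq:plant} gives
\begin{equation}\label{eq:tri}
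y^{(i)}=G_ix_{i+1}+F_i(\bar x_i,t),\qquad G_i=g_1\cdots g_i\qquad(1\le i\le n).
\end{equation}
Here $F_i$ is a polynomial in $\bar x_i$ and the partial derivatives of $f_j,g_j$ of order at most $i-j$, for $j\le i$. Hence
\begin{equation}\label{eq:Z}
\dot z_i=z_{i+1}\quad(i<n),\qquad \dot z_n=Gu+F,\qquad F=F_n-y_d^{(n)},
\end{equation}
and $Z,G,F$ are continuous functions of $(x,t)$, bounded on bounded sets.

\subsection{Fully Actuated Manifold}\label{sec:man}
The feedback functions $h_1,\dots,h_{n-1}:\R\to\R$ are continuous, strictly decreasing, and zero at zero, with $h_i\in C^{n-i}$ for $i\le n-2$. Define
\[
s_1=z_1,\qquad s_{i+1}=\dot s_i-h_i(s_i),\qquad p=s_{n-1},\qquad q=\dot s_{n-1},\qquad h=h_{n-1}.
\]
The manifold is $q=h(p)$. We call it \emph{singular} if $h$ is not locally Lipschitz.

By induction, for $i\le n-1$ the difference $s_i-z_i$ is a $C^{n-i+1}$ function of $z_1,\dots,z_{i-1}$. So $q-z_n$ is a $C^1$ function of $z_1,\dots,z_{n-1}$, and $Z\mapsto(s_1,\dots,s_{n-1},q)$ is a triangular homeomorphism of $\R^n$. It does not involve $h$.

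\subsection{Manifold Constraint Control}
The boundaries are the translates of the manifold by $\pm(a(t),b(t))$, written $\pm(x_U,y_U)$ in \cite{mu}. The offsets $a,b$ are $C^1$, nonincreasing, and constant for $t\ge T_s$. There are three types:
\begin{itemize}
\item oblique (OMC), with $a,b>0$;
\item longitudinal (LoMC), with $a\equiv0$ and $b>0$;
\item lateral (LaMC), with $a>0$ and $b\equiv0$. Here $h$ is onto $\R$, since the controller evaluates $h^{-1}$.
\end{itemize}
Put $d=\sqrt{a^2+b^2}$ and $d_\infty=d(T_s)>0$. For $\theta\in\R$, let
\[
W_\theta(t,Z)=q-\theta b-h(p-\theta a).
\]
The map $\theta\mapsto W_\theta$ is continuous, strictly decreasing, and onto $\R$. It has a unique root $\xi(t,Z)$, and
\begin{equation}\label{eq:sign}
\sign W_\theta=\sign(\xi-\theta).
\end{equation}
Thus the line through $(p,q)$ with direction $(a,b)$ meets the manifold only at $(x_c,y_c)=(p,q)-\xi\,(a,b)$. For the three types, $\xi$ equals $(p-x_c)/a$, $(q-h(p))/b$, and $(p-h^{-1}(q))/a$, respectively. These are the three constraint variables of \cite[(28)]{mu}.

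By \eqref{eq:sign}, the sets $\{\xi>\theta\}$ and $\{\xi<\theta\}$ are open, so $\xi$ is continuous. It does not depend on $t$ for $t\ge T_s$. Therefore
\begin{equation}\label{eq:uc}
\xi\text{ is bounded and uniformly continuous on }\R^+\times K\text{ for each bounded }K\subset\R^n.
\end{equation}
Along a solution we write $\xi(t)=\xi(t,Z(t))$. The constraint set is $\Psi_s=\{W_{-1}>0>W_1\}=\{|\xi|<1\}$. The initial offsets are chosen so that
\begin{equation}\label{eq:init}
|\xi(0)|<1.
\end{equation}
Let $k_u>0$, and let $\Gamma$ be an odd nondecreasing map of $(-1,1)$ onto $\R$, hence continuous. Without input limits, the controller is
\begin{equation}\label{eq:u0}
u=-k_u\Gamma(\xi).
\end{equation}

\begin{remark}\label{rem:init}
Condition \eqref{eq:init} concerns the true initial error, as in \cite[Appendix D]{mu}. It follows from the rule \cite[(21), (22)]{mu}, which has a parameter $k_0>1$. Indeed, at $t=0$ that rule gives $a\ge k_0|p-h^{-1}(q)|$ for LaMC, and $b\ge k_0|q-h(p)|$ otherwise. In the latter case $|q-h(p)|=|\xi b+h(p-\xi a)-h(p)|\ge|\xi|b$ by monotonicity. So $|\xi(0)|\le1/k_0$.
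\end{remark}

\subsection{Flexible Constraint}
Let $\hat Z$ be the error vector available to the controller, and put $\hat\xi=\xi(t,\hat Z)$. Let $\mathcal S$ be continuous and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix $0<\rho_e<d_\infty$.

The distance from the estimated point to its projection $(x_c,y_c)$ is $d_{sc}=|\hat\xi|d$. The rule \cite[(30)]{mu} multiplies both offsets by $\lambda=1-\mathcal S(w)+\mathcal S(w)(d_{sc}+\rho_e)/d$, where $w=(d_{sc}-d+\rho_e)/\rho_e$. With $r=\rho_e/d\in(0,1)$, this reads
\begin{equation}\label{eq:lam}
|\hat\xi|=1-r+rw,\qquad \lambda=1+rw\,\mathcal S(w).
\end{equation}
The flexible constraint set is $\widetilde\Psi_s=\{W_{-\lambda}>0>W_\lambda\}=\{|\xi|<\lambda\}$, and the controller is
\begin{equation}\label{eq:v}
v=-k_u\Gamma(\widetilde\xi),\qquad \widetilde\xi=\hat\xi/\lambda.
\end{equation}

\subsection{Differentiator}
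Under \emph{state feedback}, $\hat Z=Z$, and we put $\tau=0$. Under \emph{output feedback}, we put $\tau=\sqrt\mu$ with $0<\mu<1$, and
\begin{equation}\label{eq:hgd}
\dot{\hat z}_i=\hat z_{i+1}+c_i\mu^{-i}(z_1-\hat z_1)\quad(1\le i\le n),\qquad \hat z_{n+1}:=0.
\end{equation}
The polynomial $\sigma^n+c_1\sigma^{n-1}+\dots+c_n$ is Hurwitz. The initial estimate $\hat Z(0)$ is arbitrary and independent of $\mu$. Conditions on $\mu$ below are void under state feedback.

\section{Manifold Constraint Theorems}

\subsection{Lemmas}
The main theorem uses only Lemmas \ref{lem:flex} and \ref{lem:obs}. Lemma \ref{lem:bar} serves the two supplementary results, Theorem \ref{thm:sf} and Corollary \ref{cor}.

\begin{lemma}\label{lem:bar}
Let Assumptions \ref{a:ref} and \ref{a:fg} hold, let every $h_i$ be onto $\R$, and let $|\xi(0)|<\alpha<\beta<1$. There is $M>0$ with the following property. If a solution of \eqref{eq:plant} has a locally bounded measurable input such that
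\begin{equation}\label{eq:push}
u\sign\xi\le-M\quad\text{whenever }|\xi|>\alpha,
\end{equation}
then $|\xi|\le\beta$ and $x$ is bounded on its interval of existence. If $h$ is locally Lipschitz, $M$ can be chosen independently of $\alpha$ and $\beta$.
\end{lemma}
\pf Given in Appendix \ref{app:sf}.\done

\begin{lemma}\label{lem:flex}
There is $m>0$, depending only on $\mathcal S$, $\rho_e$, and $d(0)$, such that for all $t$ and $\hat Z$:
\begin{enumerate}[(i)]
\item $\lambda\ge\max\{1,|\hat\xi|+m\}$, so that \eqref{eq:v} is everywhere defined and continuous;
\item either $\lambda=1$ or $|\widetilde\xi|\ge1-\rho_e/d_\infty$.
\end{enumerate}
\end{lemma}
\pf Given in Appendix \ref{app:lem}.\done

\begin{lemma}\label{lem:obs}
Under Assumptions \ref{a:ref}--\ref{a:sat} and the controller \eqref{eq:v}, maximal solutions exist and are defined on $\R^+$, with $x,Z,\hat Z$ bounded. For each $\eta>0$ there is $\bar\mu\in(0,1)$ such that, for $0<\mu<\bar\mu$,
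\begin{equation}\label{eq:close}
|\xi(t)-\xi(0)|<\eta\quad(0\le t\le\tau),\qquad |\xi(t)-\hat\xi(t)|<\eta\quad(t\ge\tau).
\end{equation}
\end{lemma}
\pf Given in Appendix \ref{app:lem}.\done

\subsection{State Feedback Without Input Constraints}

\begin{theorem}\label{thm:sf}
Let Assumptions \ref{a:ref} and \ref{a:fg} and condition \eqref{eq:init} hold, and let every $h_i$ be onto $\R$. There is $k^*\ge0$, with $k^*=0$ if $h$ is locally Lipschitz, such that for $k_u>k^*$ every maximal solution of \eqref{eq:plant}, \eqref{eq:u0} satisfies:
\begin{enumerate}[(i)]
\item it is defined on $\R^+$, and all closed-loop signals, including $u$, are bounded;
\item $\sup_{t\ge0}|\xi(t)|<1$, so $Z(t)\in\Psi_s$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\pf Given in Appendix \ref{app:sf}.\done

\begin{remark}
This is \cite[Theorem 1]{mu} with two restrictions, and neither can be omitted. The gain condition for singular manifolds is addressed in Section \ref{sec:ex}. Surjectivity is tacit in \cite[Appendix A]{mu}, which uses a bound $h_i(s)/s<-r_i<0$. To see that it matters, take LoMC with $h=-\tanh$, $b\ge3$, $y_d=0$, and the plant $\ddot y=u+k_u\Gamma((1+\tanh t)/b(t))$. Then $y=t$ is an unbounded closed-loop solution.
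\end{remark}

\subsection{State and Output Feedback Under Input Constraints}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions \ref{a:ref}--\ref{a:sat} and condition \eqref{eq:init} hold. Take any manifold and constraint type of Section \ref{sec:alg} and any $k_u>0$. Let $\rho_e\in(0,d_\infty)$ be so small that
\begin{equation}\label{eq:rho}
k_u\Gamma(1-\rho_e/d_\infty)>U.
\end{equation}
Apply \eqref{eq:v} with state feedback or with the differentiator \eqref{eq:hgd}. There is $\bar\mu\in(0,1)$ such that, for $0<\mu<\bar\mu$, every maximal solution satisfies:
\begin{enumerate}[(i)]
\item it is defined on $\R^+$, the controller is well defined, and $x,Z,s_i,\hat Z,\lambda,v,u$ are bounded;
\item the true error satisfies $Z(t)\in\widetilde\Psi_s$ for all $t\ge0$;
\item the boundaries are expanded only while the actuator is saturated: whenever $u(t)=v(t)$, we have $\lambda(t)=1$ and $Z(t)\in\Psi_s$.
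\end{enumerate}
In particular, if the actuator capability is sufficient, in the sense that $u=v$ for all $t\ge\tau$, then $|\xi(t)|<1$ and $Z(t)\in\Psi_s$ for all $t\ge0$.
\end{theorem}
\pf Given in Appendix \ref{app:main}.\done

\begin{remark}
The state feedback case is \cite[Theorem 2]{mu}, and the output feedback case is \cite[Theorem 3]{mu}. Those statements do not define sufficient capability, but Appendix C and the proofs of the corollaries in \cite{mu} use it to mean $u=v$. We ask for this only after time $\tau$, so saturation caused by initial peaking is allowed. The constant $\bar\mu$ may depend on the plant, reference, limits, design, and initial data. The bounds on $\hat Z,\lambda,v$ may depend on $\mu$.
\end{remark}

\subsection{Corollary}
Sufficient capability could also be read as a lower bound on the limits, fixed in advance. Under the hypotheses of Theorem \ref{thm:sf}, such a bound exists.

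\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:sf}, let $k_u>k^*$. There is $u^*$, independent of the limits, $\rho_e$, and $\mu$, with the following property. In the setting of Theorem \ref{thm:main}, if $\min\{\bar u,-\underline u\}\ge u^*$ at all times and $\mu$ is small enough, then $u=v$ for $t\ge\tau$, and $Z(t)\in\Psi_s$ for all $t\ge0$.
\end{corollary}

\pf Take $\alpha,\beta,M$ from Lemma \ref{lem:bar} with $k_u\Gamma(\alpha)>M$, as in the proof of Theorem \ref{thm:sf}. Choose $0<\eta<\min\{\alpha-|\xi(0)|,1-\beta\}$ with $k_u\Gamma(\alpha-\eta)\ge M$. Set $u^*=k_u\Gamma(\beta+\eta)\ge M$, and let $\mu$ be small enough for \eqref{eq:close}.

If $|\xi(t)|>\alpha$, then $t>\tau$, so $\hat\xi$ has the sign of $\xi$ and $|\hat\xi|>\alpha-\eta$. By Lemma \ref{lem:flex}(ii) and \eqref{eq:rho}, either $\widetilde\xi=\hat\xi$ or $|v|>U\ge M$. In both cases $v\sign\xi\le-M$. Clipping at limits of size at least $M$ preserves this inequality. Lemma \ref{lem:bar} now gives $|\xi|\le\beta$ for all $t$. For $t\ge\tau$ we get $|\widetilde\xi|\le|\hat\xi|\le\beta+\eta$, so $|v|\le u^*$ and $u=v$.\done

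\section{A Second-order Counterexample}\label{sec:ex}
Consider the stable linear plant
\[
\ddot y=-y-\dot y+u,\qquad y_d=0,\qquad (p,q)=(y,\dot y),\qquad (p,q)(0)=(-1,4).
\]
Use LoMC with
\[
h(p)=-4\lceil p\rfloor^{1/2},\qquad k_u=1,\qquad \Gamma(\xi)=\ln\frac{1+\xi}{1-\xi}.
\]
Here $\xi(0)=0$. Let $b$ decrease from $1/2$ to $1/4$, as it does under \cite[(22)]{mu} with $k_0=2$ and $\epsilon_y=1/4$. The function $h$ is the finite-time law \cite[(37)]{mu}, and the example belongs to situation B of \cite[Appendix B]{mu}.

\begin{proposition}\label{prop}
In this example, no solution stays in $\Psi_s$ for all $t\ge0$ under \eqref{eq:u0}. The same holds under \eqref{eq:v} for all constant limits $\pm U$ and all $\rho_e\in(0,1/4)$, with state feedback or with sufficiently small $\mu$.
\end{proposition}

\pf Suppose that $|\xi|<1$ on $\R^+$. Then $u$ is continuous, and we claim that
\begin{equation}\label{eq:low}
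u\ge-\ln X-\tfrac14\quad(t\ge\tau),\qquad X:=\frac{2}{1-\xi}.
\end{equation}
For \eqref{eq:u0}, with $\tau=0$, this is immediate. For \eqref{eq:v}, let $\phi$ equal $0$ on $(-\infty,0]$, $\min\{U,\Gamma\}$ on $(0,1)$, and $U$ on $[1,\infty)$. Since $\lambda\ge1$, we have $u\ge-\phi(\hat\xi)$. The function $\phi$ is uniformly continuous and $\phi(\xi)\le\ln X$, so \eqref{eq:close} gives \eqref{eq:low}.

While $p\le0$, put $\omega=2\sqrt{-p}$ and $E=q-b-\omega$. Then $E(0)=3/2$. For small $\mu$ we have $E>0$ and $p<0$ on $[0,\tau]$, because $\dot Z$ is bounded independently of $\mu$.

Suppose that $E$ has a first zero before $p$ reaches $0$. Up to that time $\dot p=q\ge1/4$, so $\omega\le2$. At the zero, $q=b+\omega\le5/2$ and $\xi=(q-2\omega)/b=1-\omega/b$. Hence $X=2b/\omega$ and $-\dot\omega=2q/\omega=X+2$. Using $p<0$, $\dot b\le0$, and $X-\ln X\ge1$, we obtain
\[
\dot E=-p-q+u-\dot b-\dot\omega\ge-\tfrac52-\ln X-\tfrac14+X+2\ge\tfrac14 .
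\]
This is impossible at a first zero. So $q>b\ge1/4$ until $p$ reaches $0$, which happens by $t=4$. At that time $\xi=q/b\ge1$, a contradiction.\done

\begin{remark}
The example refutes \cite[Theorem 1]{mu}. It also shows that \cite[Theorems 2 and 3]{mu} would be false for singular manifolds if sufficient capability meant only that the limits are large. It agrees with Theorem \ref{thm:main}: the actuator saturates, however large it is, and the boundary expands.
\end{remark}

\section{Conclusion}

\subsection{Characteristics of the Proof}
\begin{enumerate}[(i)]
\item For a practically stable plant with bounded input limits, the output feedback theorem reduces to the inequality $|\xi|<|\hat\xi|+m\le\lambda$ after a short transient.
\item Only continuity of $\xi$ is used there. The slope of the manifold matters only when one asks whether saturation can be avoided.
\end{enumerate}

\subsection{Extensions}
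Two questions are not treated here.
\begin{enumerate}[(i)]
\item Which growth conditions on $\Gamma$ allow $k^*=0$ for a given singular manifold?
\item Can $\bar\mu$ be chosen without bounds on the plant and the initial data?
\end{enumerate}

\appendix

\section{Proofs of Lemma \ref{lem:bar} and Theorem \ref{thm:sf}}\label{app:sf}

\noindent\emph{\textbf{Lemma \ref{lem:bar}, Step 1: Bounds inside the constraint.}}
Suppose that $|\xi|\le1$ on $[0,t_1]$. The equations
\[
\dot p=h(p-\xi a)+\xi b,\qquad \dot s_i=h_i(s_i)+s_{i+1}\quad(i\le n-2)
\]
have the form $\dot\sigma=\varphi(\sigma-e_1)+e_2$, with $\varphi$ a decreasing bijection of $\R$. Bounds on $e_1,e_2$ give a constant $L$ such that $\sigma\dot\sigma<0$ for $|\sigma|>L$. Hence $|\sigma|\le\max\{L,|\sigma(0)|\}$. This bounds $p$ and $q=\dot p$, and then $s_{n-2},\dots,s_1$ in turn. By Section \ref{sec:man}, $Z$ is bounded.

Next, $x_1=z_1+y_d$ is bounded. If $\bar x_i$ is bounded and $i<n$, evaluating $G>\underline G$ at $(\bar x_i,0,\dots,0)$ shows that $|G_i|$ is bounded away from zero. Then \eqref{eq:tri} bounds $x_{i+1}$. So $x$ is bounded. Since $q-z_n$ is a $C^1$ function of $z_1,\dots,z_{n-1}$, \eqref{eq:Z} shows that $\dot q-Gu$ is bounded too. None of these bounds depends on $t_1$, $\alpha$, $\beta$, or the input.

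\medskip\noindent\emph{\textbf{Step 2: Locally Lipschitz $h$.}}
For constant $\theta\in[-1,1]$, the function $W_\theta$ is absolutely continuous along the solution, and
\[
\dot W_\theta-Gu=(\dot q-Gu)-\theta\dot b-\tfrac{d}{dt}h(p-\theta a).
\]
On any interval as in Step 1, $p-\theta a$ and its derivative are bounded. So there is $M>0$, independent of $t_1,\theta,\alpha,\beta$, and the input, with $|\dot W_\theta-Gu|\le\underline GM$ almost everywhere on that interval.

Assume \eqref{eq:push}. If $|\xi|$ ever exceeds $\alpha$, there is $t_1$ with $|\xi(t_1)|>\alpha$ and $|\xi|\le1$ on $[0,t_1]$. Suppose that $\xi(t_1)>\alpha$, and let $t_0$ be the last earlier time with $\xi=\alpha$. On $(t_0,t_1]$ we have $Gu\le-\underline GM$, so $\dot W_\alpha\le0$ almost everywhere. But $W_\alpha(t_0)=0<W_\alpha(t_1)$ by \eqref{eq:sign}, a contradiction. The case $\xi(t_1)<-\alpha$ is symmetric, with $W_{-\alpha}$. Hence $|\xi|\le\alpha$ throughout, and Step 1 bounds $x$.

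\medskip\noindent\emph{\textbf{Step 3: General $h$.}}
Put $\delta=(\beta-\alpha)/2$. Divide each interval $[j,j+1]$, $j\in\mathbb Z$, into finitely many pieces so that the corresponding chords of the graph of $h$ have length at most $\delta d_\infty$. The chords form the graph of a locally Lipschitz decreasing bijection $h^*$. Let $\xi^*$ be its constraint variable.

A line that meets a chord also meets the arc of $h$ with the same end points. Both lie in the axis-parallel rectangle that has the chord as a diagonal. Applied to the line through $(p,q)$ with direction $(a,b)$, this gives $|\xi-\xi^*|d\le\delta d_\infty$, so $|\xi-\xi^*|\le\delta$.

Thus $|\xi^*(0)|<\alpha+\delta<1$, and $|\xi^*|>\alpha+\delta$ implies that $|\xi|>\alpha$ and $\sign\xi=\sign\xi^*$. Take for $M$ the constant of Step 2 for $h^*$. That step, at level $\alpha+\delta$, bounds $x$ and gives $|\xi^*|\le\alpha+\delta$. Hence $|\xi|\le\beta$.\done

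\medskip\noindent\emph{\textbf{Theorem \ref{thm:sf}.}}
We arrange that $k_u\Gamma(\alpha)>M$ in Lemma \ref{lem:bar}. If $h$ is locally Lipschitz, take $\alpha$ close to $1$ and any $\beta\in(\alpha,1)$. Otherwise fix admissible $\alpha<\beta$ with $\Gamma(\alpha)>0$, and put $k^*=M/\Gamma(\alpha)$.

The closed-loop vector field is continuous on the relatively open set $\{|\xi|<1\}$, and \eqref{eq:u0} satisfies \eqref{eq:push}. So along every maximal solution $x$ is bounded, $|\xi|\le\beta$, and $|u|\le k_u\Gamma(\beta)$. A finite end time would leave the graph in a compact subset of the domain, so the solution is global.\done

\section{Proofs of Lemmas \ref{lem:flex} and \ref{lem:obs}}\label{app:lem}

\noindent\emph{\textbf{Lemma \ref{lem:flex}.}}
Since $w\mathcal S(w)\ge0$, we have $\lambda\ge1$. By \eqref{eq:lam},
\[
\lambda-|\hat\xi|=r\,[\,1-w(1-\mathcal S(w))\,].
\]
The continuous function $w(1-\mathcal S(w))$ is nonpositive outside $(0,1)$ and less than $1$ on $[0,1]$. So its maximum $\kappa$ is less than $1$, and (i) holds with $m=(1-\kappa)\rho_e/d(0)$.

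If $\lambda>1$, then $w>0$, so $\lambda\le1+rw=|\hat\xi|+r$. Hence $|\widetilde\xi|\ge1-r/\lambda\ge1-\rho_e/d_\infty$, which is (ii).\done

\medskip\noindent\emph{\textbf{Lemma \ref{lem:obs}.}}
By Lemma \ref{lem:flex}(i), Carath\'eodory's theorem applies on the whole state space. Whatever $\hat Z$ does, $u$ respects the limits, so $\|x\|\le R$. By Section \ref{sec:err}, $\|Z\|\le C$ and $\|\dot Z\|\le C$ almost everywhere, with $C$ independent of $\mu$ and of the solution. This settles the state feedback case, where \eqref{eq:close} is trivial.

For output feedback, put $\zeta_i=(z_i-\hat z_i)/\mu^{n-i}$. By \eqref{eq:Z} and \eqref{eq:hgd},
\[
\dot\zeta_i=\mu^{-1}(\zeta_{i+1}-c_i\zeta_1)\quad(i<n),\qquad \dot\zeta_n=-\mu^{-1}c_n\zeta_1+\dot z_n .
\]
The system matrix is $\mu^{-1}$ times a fixed Hurwitz matrix, and $\|\zeta(0)\|\le\mu^{1-n}\|Z(0)-\hat Z(0)\|$. Variation of constants gives $C',\gamma>0$, independent of $\mu$ and of the solution, such that
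\begin{equation}\label{eq:est}
\|Z(t)-\hat Z(t)\|\le\|\zeta(t)\|\le C'\left(\mu^{1-n}e^{-\gamma t/\mu}+\mu\right).
\end{equation}
So $\hat Z$ is bounded, and the solution is global.

For $t\le\sqrt\mu$ we have $\|Z(t)-Z(0)\|\le C\sqrt\mu$. For $t\ge\sqrt\mu$, the right side of \eqref{eq:est} is at most $C'(\mu^{1-n}e^{-\gamma/\sqrt\mu}+\mu)$. Both bounds tend to zero with $\mu$. Now \eqref{eq:close} follows from \eqref{eq:uc} on the ball of radius $C+1$.\done

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Take $\bar\mu$ from Lemma \ref{lem:obs} with $\eta=\min\{m,\,1-|\xi(0)|\}$.

(i) By Lemma \ref{lem:obs}, the solution is global and $x,Z,\hat Z$ are bounded. So are the $s_i$, which are continuous functions of $Z$. By \eqref{eq:uc}, $|\hat\xi|\le B$ for some $B$, so $\lambda$ is bounded by \eqref{eq:lam}. Lemma \ref{lem:flex}(i) gives $|\widetilde\xi|\le B/(B+m)<1$. Hence $v$ is bounded, and $|u|\le U$.

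(ii) By \eqref{eq:close} and Lemma \ref{lem:flex}(i),
\begin{equation}\label{eq:key}
|\xi|<|\xi(0)|+\eta\le1\le\lambda\quad(t\le\tau),\qquad |\xi|<|\hat\xi|+m\le\lambda\quad(t\ge\tau).
\end{equation}

(iii) If $\lambda(t)>1$, then Lemma \ref{lem:flex}(ii) and \eqref{eq:rho} give $|v(t)|>U$, so $u(t)\ne v(t)$. Thus $u(t)=v(t)$ forces $\lambda(t)=1$, and then $|\xi(t)|<1$ by \eqref{eq:key}.

The last assertion follows from (iii) for $t\ge\tau$, and from the first half of \eqref{eq:key} for $t\le\tau$.\done

\end{document}
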